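# Computational Limits of Storage Cooperation in Power Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider identical lossless batteries of capacity $E$ and unit rate in a DC power network, operated to minimize the time average cost of conventional generation. If the inputs are i.i.d. and every charging decision admits a feasible dispatch, Lyapunov optimization comes within $O(1/E)$ of the best causal policy. We prove that, in the worst case over such networks, improving this exponent is intractable. For every $\delta>0$, it is PSPACE-hard to estimate the optimal cost within $\mathrm{poly}(n)/E^{1+\delta}$, where $n$ is the instance size. Unless PSPACE = MA, controllers of size polynomial in $n$ and $E$ cannot attain such a gap, even with exact forecasts for $E^\kappa$ slots, for any fixed $\kappa<2$. For every $\kappa>2$ the exponent can be improved. The hard networks are meshed and have one generator and two random loads. For Markov inputs, we show that it is undecidable whether the optimal cost is zero, on one fixed radial network with 18 batteries. For a suitable Markov chain this network can run with no conventional generation at all, but not under any computable deterministic policy.**

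***Index terms*—** Energy storage, DC power network, Lyapunov optimization, Look-ahead policy, Computational complexity

## I. Introduction

Batteries let a power system hold renewable energy until it is needed. When they sit at different buses, line limits prevent the operator from treating them as one device. The operator must then decide where to keep energy before knowing where it will be used. We ask how well an efficient controller can make this decision, in the model of Lakshminarayana, Xu, Poor and Quek [1].

The case of one battery is well understood. Dynamic programming gives optimal threshold policies [2], [3], and near-optimal regret rates are known for trading with one store [4]. For networks, the marginal value of very small storage is studied in [5].

For larger storage the main tool is Lyapunov optimization, applied to one battery in [6] and to networks in [7], [1]. It solves one dispatch problem per slot and has an optimality gap of order $1/E$, where $E$ is the ratio of capacity to rate. To reduce this gap, the authors of [1] add thresholds computed from short forecasts, and they report gains in simulations. They motivate their methods by the intractability of dynamic programming, and observe that optimal policies for networks have not been characterized.

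This leaves three questions. Can any efficient method improve on the order $1/E$? How long must a forecast be to help? Can optimal policies be described effectively at all?

Existing lower bounds do not answer them. Tradeoff bounds such as [8] compare a finite buffer with an infinite one. The gap to the best policy *with the same storage* can be made arbitrarily small, so a lower bound on it has to be computational. The classical hardness results for stochastic optimization [9]–[13] use discrete decisions, decision-dependent randomness, or very high accuracy. Storage operation is convex and has exogenous inputs. Moreover, when $E$ is large, a single slot barely changes the state.

### A. Summary of Results

Our first result (Theorem 1) concerns networks with i.i.d. inputs in which every charging decision admits a dispatch. Estimating the optimal cost within $\mathrm{poly}(n)/E^{1+\delta}$ is PSPACE-hard. Unless PSPACE = MA, polynomial-size controllers with this gap do not exist for all such networks, however much offline computation goes into their design. The exponent of Lyapunov optimization is therefore the best possible in the worst case. This remains true with exact forecasts of length $E^\kappa$ for $\kappa<2$, and it fails for $\kappa>2$.

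Our second result (Theorem 2) concerns exact optimality under Markov inputs. On one radial network with 37 buses, no algorithm decides whether the optimal cost is zero. There is also a Markov chain for which conventional generation can be avoided forever, but not by a computable deterministic policy.

Section II gives the model. Section III states the first result, and Section IV constructs the hard networks. Section V treats radial networks, and Section VI concludes. Proofs are in the appendices.

## II. System Model and Problem Formulation

We use the model of [1] with identical lossless batteries.

*A. Energy Supply and Demand:* In slot $t$, bus $i$ has load $L_i[t]\ge0$ and available renewable energy $X_i[t]\ge 0$. It uses $\hat X_i\in[0,X_i]$ of the latter and generates $G_i\in[0,G_i^{\max}]$. The input $\omega[t]=(L_i[t],X_i[t])_i$ takes finitely many values. It is either i.i.d. or an irreducible aperiodic Markov chain.

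*B. Energy Storage:* Each of $N_s$ buses has a battery with integer capacity $E$:
$$E_i[t+1]=E_i[t]+Y_i[t],\qquad |Y_i[t]|\le1,\qquad 0\le E_i[t]\le E. \tag{1}$$
At other buses $Y_i=0$. Batteries start empty unless stated otherwise.

*C. Power Network Model:* Flows obey the DC equations
$$P_{ij}=B_{ij}(\theta_i-\theta_j),\quad |P_{ij}|\le P_{ij}^{\max},\quad L_i-\hat X_i-G_i+Y_i+\sum_jP_{ij}=0. \tag{2}$$

*D. Cost Model and Problem Formulation:* Let $C(Y,\omega)$ be the least value of $\sum_i(p_iG_i+q_iG_i^2)$ over feasible dispatches, where $p_i,q_i\ge0$. It is convex in $Y$. A policy $\pi$ with *look-ahead* $H$ chooses $Y[t]$ from $\omega[0],\dots,\omega[t+H]$ and independent randomness. Its cost is
$$f(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,C(Y[t],\omega[t]). \tag{3}$$
The infimum of (3) over policies with $H=0$ is denoted by $f_{\min}$.

An instance is *regular* if its inputs are i.i.d., every $Y\in[-1,1]^{N_s}$ admits a dispatch for every input, and $|C(Y,\omega)-C(Y',\omega)|\le K\|Y-Y'\|_1$ for a given $K\ge1$. Its *size* $n$ is the length of a description of the network, the input distribution and $K$, with numerators and denominators in unary. The capacity $E$ is a separate parameter.

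A *controller* is a Boolean circuit evaluated once per slot. It reads its memory bits, the storage levels as binary fractions, $\omega[t],\dots,\omega[t+H]$, and fresh random bits. It outputs new memory bits and $Y[t]$, which is clipped to satisfy (1). No limit is placed on the time needed to find the circuit.

## III. Limits of Lyapunov Optimization and Look-Ahead

We first record what simple policies achieve. Part (i) is the standard bound of [6], [7], [1], under our hypotheses.

**Lemma 1.** *Consider a regular instance and $E\ge4$.*

*(i) Let $V=(E-2)/(2K)$. The policy*
$$Y[t]\in\arg\min_{\|Y\|_\infty\le1}\Big\{V\,C(Y,\omega[t])+\sum_i(E_i[t]-E/2)Y_i\Big\} \tag{4}$$
*is feasible and has cost at most $f_{\min}+KN_s/(E-2)$.*

*(ii) The policy with look-ahead $H$ that optimizes successive blocks of $H+1$ slots has cost at most $f_{\min}+KN_sE/(H+1)$.*

*At an additional cost of $3KN_s2^{-b}$, both can be implemented by controllers of size polynomial in $n,E,H$ and $b$.*

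Lemma 1 is proved in Appendix A. Call a pair $(\gamma,\kappa)$ *achievable* if there is a polynomial $P$ with the following property. For every regular instance and every $E\ge4$, some controller $\pi$ of size at most $P(nE)$ and look-ahead at most $E^\kappa$ satisfies
$$f(\pi)\le f_{\min}+P(n)/E^{\gamma}. \tag{5}$$

Recall that MA consists of the problems whose positive instances have short certificates that can be verified in randomized polynomial time. The equality PSPACE = MA would collapse the polynomial hierarchy [14].

**Theorem 1.** *Fix $\delta>0$ and $0\le\kappa<2$.*

*(i) For every polynomial $P$, it is PSPACE-hard to estimate $f_{\min}$ within $P(n)/E^{1+\delta}$, given a regular instance and $E$ in unary.*

*(ii) If $(1+\delta,\kappa)$ is achievable, then* PSPACE = MA.

*Both statements hold even for networks with constant renewables, two independent two-valued random loads, and one generator with any fixed rational cost coefficients $(p,q)\ne(0,0)$.*

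Theorem 1 is proved in Appendix F, using Section IV. Together with Lemma 1 it gives the following.

**Corollary 1.** *Assume* PSPACE ≠ MA. *If $0\le\kappa<2$, the largest $\gamma$ for which $(\gamma,\kappa)$ is achievable is $1$. If $\kappa>2$, then $\gamma=\kappa-1>1$ is achievable.*

**Remark III.1.** The hard instances have inputs that are independent across time and buses, equal capacities, and a feasible dispatch without storage, as assumed in [1, Theorem 1]. Part (ii) covers polynomial-size implementations of threshold rules, model predictive control and trained neural networks. It is a worst-case statement about the exponent, so it does not exclude gains on particular systems, such as those observed in [1]. □

## IV. Construction of the Hard Networks

### A. Intuition

A battery that absorbs a $\pm1$ load performs a reflected random walk. The difference between two such walks of slightly different widths acts as a switch: it rests at one of two extremes and flips rarely. Switches of increasing width, driven by the same load, usually flip one after another. We use these flips as the rounds of a game. A faster switch, driven by a second load, supplies the coins.

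Other batteries record the moves of the game. They can move for free only while designated switches are flipping, so a move cannot be revised after later coins are seen. Each round lasts on the order of $E^2$ slots, which is why shorter forecasts do not help. The switches are differences of stop operators, and the averaging in Appendix D is that of the Preisach model of hysteresis [15].

### B. Two Building Blocks

The first block turns a linear program into a dispatch problem. The idea of representing linear programs by electrical circuits goes back to [16].

**Lemma 2.** *Let $w=(Y,\xi,\xi',v)$ and*
$$F(Y,\xi,\xi')=\min_v\{d_0\cdot w:\ d_\alpha\cdot w\le0\text{ for all }\alpha\ge1\},$$
*for finitely many nonzero integer vectors $d_\alpha$. Suppose that, whenever $\|Y\|_\infty\le1$ and $\xi,\xi'=\pm1$, the minimum is nonnegative and is attained with $\|w\|_\infty\le M'$, for an integer $M'\ge2$. Let $G_0\ge0$ be an integer.*

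*In time polynomial in the unary size of these data, one can build a network with one generator in which every such $Y$ is feasible and the least generator output is $G_0+F$. Its only nonconstant inputs are two loads, $M'-1+\xi$ and $M'-1+\xi'$.*

The second block is a *linear game*. A player chooses a vector $y_0$. In round $k=1,\dots,r$, a fair coin $\beta_k=\pm1$ is tossed independently of the past, and the player then chooses a vector $y_k$ and a scalar $\rho_k$. All entries lie in $[-1,1]$. The constraints have integer coefficients and take the form
$$\pm(\rho_k-\beta_k)\le0,\qquad a_\alpha\cdot(y,\rho)\le b_\alpha. \tag{6}$$
The *violation* is the largest positive part of a left side minus its right side. Let $\Phi(o)$ be the least expected violation when a vector $o$ is added to the right sides.

Conditioning the decisions on the coins preserves nonanticipativity and, by Jensen's inequality, does not increase the expected violation. Randomization therefore does not help, and $\Phi$ is convex.

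**Lemma 3.** *From a quantified Boolean formula $\psi$ one can compute in polynomial time a linear game, an integer $M\ge2$ with $M\ge\max_\alpha(\|a_\alpha\|_1+|b_\alpha|)$, and $\gamma_0\in(0,1]$, such that $M$ and $1/\gamma_0$ are polynomially bounded. If $\psi$ is true, some strategy satisfies (6) for all coins. If $\psi$ is false, then $\Phi(0)\ge\gamma_0$.*

Lemma 3 is a linear programming form of the interactive proof of Shamir and Shen [17], [18]. Both lemmas are proved in Appendix B.

### C. Description of the Network

Fix the game of Lemma 3 and put $\Lambda=\lceil(444Mr/\gamma_0)^2\rceil$. Let $\xi[t],\xi'[t]$ be independent fair signs. The *normalized level* of a battery is $2E_i/E-1\in[-1,1]$, and $\Delta$ denotes the change over one slot. There are three kinds of batteries.

*1) Clocks.* The clocks are indexed by $j\in\{0,\dots,r,*\}$, with gains $g_k=\Lambda^3+k\Lambda^2$ and $g_*=\Lambda$. Clock $j$ has two batteries. Multiplying their normalized levels by $g_jE$ and $(g_j+1)E$ gives two *walks* $S_j$ and $S_j^+$, with
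$$|S_j|\le W_j=g_jE,\qquad |S_j^+|\le W_j^+=W_j+E .$$
The *signal* of the clock is $c_j=(S_j^+-S_j)/E$. Its *pushes* are $u_j=\xi-\Delta S_j$ and $u_j^+=\xi-\Delta S_j^+$, with $\xi'$ in place of $\xi$ for $j=*$.

*2) Registers.* There is one battery for each entry of $y_k$, for each $\rho_k$, and for each of $r$ further variables $z_k$. Their normalized levels form a vector $x$ with $N_r$ entries. Register $i$ has a set $O_i$ of *owners*, which is $\{0,\dots,k\}$ for $y_k$ and $\rho_k$, and $\{0,*\}$ for $z_k$.

*3) Checks.* Consider the inequalities
$$|(c_0-c_k)\pm(z_k-c_*)|\le2, \tag{7}$$
$$|(c_0+c_k)\pm(\rho_k-z_k)|\le2, \tag{8}$$
$$|a_\alpha\cdot(y,\rho)+(M-b_\alpha)c_0|\le M, \tag{9}$$
for $1\le k\le r$, both signs, and all $\alpha$. Each has the form $|\phi(c,x)|\le b_\phi$ with $\phi$ linear. It receives a battery with normalized level $s_\phi$, and we define its *offset* as $o_\phi=\phi(c,x)-b_\phi s_\phi$. Thus $\phi(c,x)\le b_\phi+o_\phi$ always holds.

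Define
$$F=\sum_i\max\Big\{E|\Delta x_i|+\sum_{j\in O_i}|u_j^+|,\ \sum_{j\in O_i}|u_j|\Big\}+\sum_j|u_j^+|+\sum_\phi E|\Delta o_\phi|. \tag{10}$$
The quantities $E\Delta x_i$, $u_j$, $u_j^+$ and $E\Delta o_\phi$ are integer linear forms in $(Y,\xi,\xi')$ that do not depend on $E$. With one auxiliary variable for each absolute value and each maximum, Lemma 2 applies. It gives a regular instance of size polynomial in $|\psi|$ and $G_0$. We choose $G_0$ in Appendix F.

### D. Cost of the Network

To handle forecasts, we also use a *relaxed system* with an integer parameter $0\le A\le E$. It has $W_j=g_jE+A$ and $W_j^+=W_j+E$, no rate limits, and the cost (10). Its state is any process within these bounds that is adapted to a filtration $(\mathcal F_t)$. The pair $(\xi[t],\xi'[t])$ is $\mathcal F_{t+1}$-measurable and independent of $\mathcal F_t$.

Consider a walk $S$ with half-width $W$, noise $\xi$ and push $u$. Put $\lambda=1/(2W+1)$, and let $h$ be the linear interpolation of $\lambda s^2$ between integers. Define
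$$\ell[t]=|u[t]|+h(S[t+1])-h(S[t]+\xi[t]).$$
The *reflected walk* $\hat S$ starts at an integer nearest to $S[0]$, adds $\xi[t]$ in each slot, and is clipped to $[-W,W]$.

**Lemma 4.** *We have $\ell\ge0$, with equality for the reflected walk. For bounded stopping times $\sigma\le\tau$,*
$$\mathbb E\sum_{\sigma\le t<\tau}|u[t]|=\mathbb E\Big[\lambda(\tau-\sigma)+h(S[\sigma])-h(S[\tau])+\sum_{\sigma\le t<\tau}\ell[t]\Big]. \tag{11}$$
*On every sample path,*
$$(S[t]-\hat S[t])^2\le1+\frac2\lambda\sum_{s<t}\ell[s]. \tag{12}$$

Lemma 4 is proved in Appendix C. Let $m_j\ge1$ be the number of registers owned by clock $j$, and let $\mu=\sum_j(m_j+1)$. Define
$$e_i=\Big(E|\Delta x_i|-\sum_{j\in O_i}(|u_j|-|u_j^+|)\Big)^+,\qquad f_A=\sum_j\Big(\frac{m_j}{2W_j+1}+\frac1{2W_j^++1}\Big),$$
and define the *waste* in a slot by
$$\mathcal R=\sum_j(m_j\ell_j+\ell_j^+)+\sum_ie_i+\sum_\phi E|\Delta o_\phi|\ \ge0 .$$
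The maximum in (10) equals $e_i+\sum_{j\in O_i}|u_j|$. Also $0\le h(S)\le W\le3\Lambda^3E$ for every walk. Hence (11) gives
$$\Big|\mathbb E\sum_{t<T}F[t]-Tf_A-\mathbb E\sum_{t<T}\mathcal R[t]\Big|\le3\mu\Lambda^3E. \tag{13}$$

**Lemma 5.** *If $\psi$ is true, then from suitable initial levels some policy without look-ahead satisfies (1) and has zero waste, with $A=0$.*

**Lemma 6.** *Let*
$$\eta_0=\frac{\gamma_0}{176M(r+2)N_r},\qquad\varepsilon_0=\frac{\eta_0^2}{100\Lambda^3},\qquad T_0=\Lambda^7E^2 .$$
*If $\psi$ is false and $E\ge2/\eta_0$, every process of the relaxed system has expected total waste at least $\varepsilon_0E$ in any $T_0$ consecutive slots.*

These lemmas are proved in Appendices D and E. They separate true from false formulas by $\varepsilon_0/(\Lambda^7E)$ per slot.

## V. Exact Optimality in Radial Networks

The construction above relies on loop flows. Under Markov inputs, line limits on a tree already rule out an exact solution. Call a deterministic policy *computable* if an algorithm returns its decisions to any requested precision from the observed inputs.

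**Theorem 2.** *There is a radial network with 37 buses, 18 batteries and one generator of cost $G$ such that the following hold for every $E\ge1$ and $H\ge0$.*

*(i) No algorithm decides, given the input Markov chain, whether the infimum of $f(\pi)$ over policies with look-ahead $H$ is zero.*

*(ii) There is an input Markov chain for which some policy without look-ahead never uses the generator, while every computable policy with look-ahead $H$ uses it with positive probability.*

*The chains depend on $E$ and $H$. They are finite, irreducible and aperiodic, have rational data, and always admit a dispatch with $Y=0$.*

Theorem 2 is proved in Appendix G. The proof uses the quadratic encoding of Post's correspondence problem known from probabilistic automata [19].

**Remark V.1.** Without line limits, the dispatch cost depends only on $\sum_iY_i$, and identical lossless batteries can be operated as one. Both theorems therefore describe difficulties created by the network. □

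## VI. Conclusions

For regular networks, and unless PSPACE = MA, Lyapunov optimization has the best worst-case capacity exponent among polynomial-size controllers. Forecasts of length $E^\kappa$ improve this exponent when $\kappa>2$ and do not when $\kappa<2$. Under Markov inputs, deciding whether the optimal cost is zero is impossible even on a fixed tree. We leave open the case $\kappa=2$, and whether Theorem 1 holds for radial networks.

## Appendix A: Proof of Lemma 1

A feasible trajectory can be followed from other initial levels by truncating $Y_i$ whenever (1) requires it. Each truncation reduces the distance between the two levels by its own size. The total cost therefore changes by at most $KN_sE$. In particular, $f_{\min}$ does not depend on the initial levels.

(i) If $E_i[t]>E-1$, then $E_i[t]-E/2>VK$, so every minimizer in (4) has $Y_i=-1$. Likewise $E_i[t]<1$ forces $Y_i=1$. The policy is thus feasible.

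Let $Y^\circ(\omega)\in[-1,1]^{N_s}$ minimize $\mathbb E\,C(Y^\circ(\omega),\omega)$ subject to $\mathbb EY^\circ=0$. This minimum is at most $f_{\min}$. Indeed, for any policy, a limit point of $T^{-1}\sum_{t<T}\mathbb E[Y[t]\mid\omega[t]=\omega]$ has mean zero and, by convexity, no greater cost.

Put $\Psi=\frac12\sum_i(E_i-E/2)^2$. Comparing (4) with $Y^\circ$ gives $\mathbb E[\Delta\Psi+VC]\le N_s/2+Vf_{\min}$. Summing over $t$ proves (i).

(ii) Let $\varphi$ be the expected least cost of a block when its inputs are known and its initial levels are free. Every policy pays at least $\varphi$ per block in expectation. The block policy pays at most $\varphi+KN_sE$.

Both policies solve convex quadratic programs, which takes polynomial time. Rounding the new levels down to multiples of $2^{-b}$ preserves (1) and changes each $Y_i$ by at most $2^{-b}$. This adds at most $(K+E/(2V))N_s2^{-b}\le3KN_s2^{-b}$ to either bound. □

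## Appendix B: Proofs of Lemmas 2 and 3

### A. Proof of Lemma 2

Take a reference bus with angle $0$ and ample renewable energy. To *tie* a bus, join it to the reference through a new bus with load $2$ and no supply, using two lines of susceptance $1$ and limit $1$. Each line must carry one unit into the new bus. A tied bus thus has angle $0$ and exports one unit through its tie. All other lines get limits too large to bind.

For each coordinate $k$ of $w$, create buses $k^+$ and $k^-$ with ample renewable energy and no load. Their neighbors are the following tied buses.

1. A bus with load $2M'-1$ is joined to $k^+$ and $k^-$ with susceptance $1$. Its balance gives $\theta_{k^\pm}=M'\pm w_k$ for some real $w_k$. The exports of $k^\pm$ are nonnegative exactly when $|w_k|\le M'$.
2. If coordinate $k$ is $Y_i$, a bus with battery $i$ and load $M'-1$ is joined to $k^+$ with susceptance $1$. Its balance gives $w_k=Y_i$. The coordinates $\xi,\xi'$ are fixed in the same way by the two random loads.
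3. For each $\alpha\ge0$, put $A_\alpha=M'\|d_\alpha\|_1$. A bus with load $2A_\alpha-1$ and renewable energy $A_\alpha$ is joined to $k^-$ if $d_{\alpha k}>0$, and to $k^+$ if $d_{\alpha k}<0$, with susceptance $|d_{\alpha k}|$.

Bus $\alpha$ imports $A_\alpha-d_\alpha\cdot w$, so it needs the local supply $A_\alpha+d_\alpha\cdot w\ge0$. For $\alpha\ge1$ this is available exactly when $d_\alpha\cdot w\le0$. At bus $\alpha=0$, add the load $G_0$ and a generator of capacity $G_0+A_0$. Its least output for a given feasible $w$ is $G_0+d_0\cdot w$. Minimizing over $v$ proves the lemma. □

### B. Proof of Lemma 3

We may assume that $\psi=Q_1v_1\cdots Q_dv_d$ is followed by a conjunction of clauses with at most three literals each. We may also assume that each variable occurs at most three times. For this, replace its occurrences by innermost existential copies, linked to it by a cycle of implications.

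Let $m$ be $d(d+1)$ plus the number of clauses. Take a field $\mathbb F$ of size $2^s\in[6m,12m)$. A clause is represented by the polynomial $1-\prod(1-\text{literal})$. With $f|_0,f|_1$ denoting substitutions for $v_i$, define
$$\forall_if=f|_0f|_1,\qquad\exists_if=1-(1-f|_0)(1-f|_1),\qquad R_if=(1-v_i)f|_0+v_if|_1 .$$
List $m$ operators as follows: each $Q_i$ followed by $R_1,\dots,R_d$, and at the end multiplication by each clause polynomial. Put $f_m=1$, and let $f_{k-1}$ be the $k$th operator applied to $f_k$. Every $f_k$ has degree at most three in each variable, and $f_0$ is the truth value of $\psi$.

Let $\chi_1,\dots,\chi_m$ be uniform elements of $\mathbb F$, each formed from $s$ coins, and let $P_0=0\in\mathbb F^d$. If operator $k$ acts on $v_i$, obtain $P_k$ from $P_{k-1}$ by setting coordinate $i$ to $\chi_k$. Let $g_k^*$ be $f_k$ as a polynomial in $v_i$, with the other coordinates taken from $P_{k-1}$. For a clause operator, put $P_k=P_{k-1}$ and let $g_k^*$ be the constant $f_k(P_{k-1})$. In both cases,
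$$g_k^*(\chi_k)=f_k(P_k),\qquad f_{k-1}(P_{k-1})=\Gamma_k(g_k^*).$$
Here $\Gamma_k(g)$ applies the formula of operator $k$ to $g(0),g(1)$ at the point $P_{k-1}$. For a clause, it multiplies $g(0)$ by the value of the clause polynomial. Thus $\Gamma_k$ depends on at most three earlier $\chi$'s.

Before $\chi_k$ is drawn, the player chooses a weight $\nu_k(g)\in[0,1]$ for each of the $|\mathbb F|^4$ univariate polynomials of degree at most three. Let $\nu_0$ be the unit mass on the constant $1$, and let $\chi_0=0$. The constraints are
$$\sum_g\nu_k(g)\le1,\qquad \nu_k(g)\le\sum_{g':\,g'(\chi_{k-1})=\Gamma_k(g)}\nu_{k-1}(g'),\qquad\nu_m(1)\ge1. \tag{14}$$
The middle constraint depends on a set $I$ of at most $4s$ coins. We write one copy for each $\sigma\in\{\pm1\}^I$, evaluated at $\sigma$, and add $\sum_{i\in I}(1-\sigma_i\beta_i)$ to its right side. These polynomially many constraints are linear. Only the copy matching the actual coins can be violated.

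If $\psi$ is true, unit masses on the $g_k^*$ satisfy (14).

Suppose $\psi$ is false, and let $U$ be the violation of (14). Put $t_k=\nu_k(g_k^*)$, and let $w_k$ be the $\nu_k$-weight of the polynomials with $g(\chi_k)=f_k(P_k)$. Then $w_0=0$, $t_k\le w_{k-1}+U$, and $t_m\ge1-U$. Distinct polynomials of degree at most three agree at no more than three points. Hence
$$\mathbb Ew_k\le\mathbb Et_k+(1+\mathbb EU)/(2m).$$
Summing gives $1-\mathbb EU\le m\,\mathbb EU+(1+\mathbb EU)/2$, so $\mathbb EU\ge1/(2m+3)$.

Finally, substitute $\nu=(1+y)/2$, double the constraints, and replace $\beta$ by $\rho$. This gives the form (6) with $r=ms$, some blocks $y_k$ being empty. Since $U$ is at most $M+1$ times the violation of (6), we can take $\gamma_0=1/((2m+3)(M+1))$. □

## Appendix C: Proof of Lemma 4

The function $h$ is 1-Lipschitz on $[-W-1,W+1]$, with slopes $\pm1$ on the two outer unit intervals. This gives $\ell\ge0$, with equality for the reflected walk. Also $\frac12h(s+1)+\frac12h(s-1)=h(s)+\lambda$, so (11) follows by optional stopping.

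For (12), let primes denote values after a slot. Suppose $u>0$, and put $d=W-S'$. Then $u\le d+1$ and
$$\ell=2\lambda\int_0^u\lceil d-v\rceil\,dv .$$
The integrand is nonincreasing, so its mean on $[0,u]$ is at least its mean on $[0,d+1]$. The latter is at least $d/2$, because $\int_0^d\lceil y\rceil dy\ge d(d+1)/2$. Thus
$$\ell\ge\lambda du\ge\lambda(\hat S'-S')u .$$
The inequality between the outer terms holds for $u\le0$ by symmetry.

Let $D=S-\hat S$. The reflected walk is pushed only at a limit, so $D'\hat u\le0$. Therefore
$$D'^2-D^2\le2D'(D'-D)=2D'(\hat u-u)\le2\ell/\lambda .$$
Summing proves (12). □

## Appendix D: Proof of Lemma 5

Let every walk be a reflected walk started at its lower limit. For two walks $S,S'$ with the same noise and half-widths $W<W'$, the relation $|S'-S|\le W'-W$ is preserved. We call such walks *nested*. If the wider one is at a limit, the narrower one is at the corresponding limit. This has three consequences.

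- The integer $Ec_j$ lies in $[-E,E]$, and $E|\Delta c_j|=|u_j|-|u_j^+|\le1$.
- At most one of $c_0,\dots,c_r$ changes in a slot.
- If $c_k$ increases for some $1\le k\le r$, then $c_0=1$ before and after the slot. If it decreases, then $c_0=-1$ before and after.

For each clock, fix a half-integer $\vartheta_j\in(-E,E)$ and put $\bar c_j=\operatorname{sign}(Ec_j-\vartheta_j)$. By the third property, $\bar c_k$ flips only to become equal to $\bar c_0$, and never together with $\bar c_0$.

We define register values $\bar x$ for these binary signals. Initially, and whenever $\bar c_0$ flips, set $\bar z_k=\bar\rho_k=\bar c_*$ for all $k$. After any other slot, set $\bar z_k=\bar c_*$ if $\bar c_k\ne\bar c_0$, and set $\bar\rho_k=\bar z_k$ if $\bar c_k$ has just flipped. At all times, let $\bar y_k$ be $\bar c_0$ times the move of the winning strategy on the coins $\bar c_0\bar\rho_1,\dots,\bar c_0\bar\rho_k$.

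We then have $\bar z_k=\bar c_*$ when $\bar c_k\ne\bar c_0$, and $\bar\rho_k=\bar z_k$ otherwise. This gives (7) and (8). The expression inside (9), multiplied by $\bar c_0$, lies in $[0,M]$, so (9) holds too. A register changes only when the binary signal of one of its owners flips.

The policy sets $x$ to the average of $\bar x$ over all choices of $\vartheta$, and sets $s_\phi=\phi(c,x)/b_\phi$. The average of $\bar c$ is $c$, so $|s_\phi|\le1$ and all offsets are zero.

In a slot, $\bar c_j$ flips for a fraction $|\Delta c_j|/2$ of the choices. Hence $|\Delta x_i|\le\sum_{j\in O_i}|\Delta c_j|$, which gives $e_i=0$. In the same way $|\Delta s_\phi|\le\sum_j|\Delta c_j|$. Since $\sum_j|\Delta c_j|\le2/E$, the registers and checks obey the rate limit. So do the clock batteries, whose walks move by at most one. The waste is zero. □

## Appendix E: Proof of Lemma 6

Shift time so that the window starts at $0$, and condition on $\mathcal F_0$. Let $\varepsilon E$ be the expected waste in the window, and put
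$$\eta=1/E+4\sqrt{\Lambda^3\varepsilon}+\varepsilon .$$
Hats denote the reflected walks started at time $0$, together with their pushes and signals. Step 1 shows that small waste freezes the registers. Step 2 shows that the reflected walks run the rounds of the game with high probability. Step 3 extracts a strategy.

### A. Step 1: Registers are nearly frozen

By (12) and $2W+1\le7\Lambda^3E$, every walk satisfies
$$\mathbb E\max_{t\le T_0}|S[t]-\hat S[t]|\le\eta E. \tag{15}$$
Apply (11) to $S$ and to $\hat S$. Since $h$ is 1-Lipschitz, for stopping times $\sigma\le\tau\le T_0$ we get
$$\Big|\mathbb E\sum_{\sigma\le t<\tau}(|u|-|\hat u|)\Big|\le3\eta E .$$

Given $\sigma$ and a register $i$, let $\tau$ be the first later time at which $\hat c_j\ne\hat c_j[\sigma]$ for some $j\in O_i$, capped at $T_0$. For these $j$ we have $\hat u_j=\hat u_j^+$ in every slot of $[\sigma,\tau)$ except possibly the last. The definition of $e_i$ gives
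$$\mathbb E\sum_{\sigma\le t<\tau}|\Delta x_i|\le\varepsilon+|O_i|(1/E+6\eta)\le8(r+2)\eta. \tag{16}$$

### B. Step 2: The clocks run the game

We use the following fact. When the sum of a noise, counted from some time, first reaches $-2W$, every reflected walk of half-width at most $W$ driven by it is at its lower limit. This is clear without the upper limit, and pushes at the upper limit only lower the walk. The symmetric statement holds for $+2W$.

Let $t_0$ be the first time at which all reflected walks driven by $\xi$ are at their lower limits. Let $Z$ start from $0$ at $t_0$, follow $\xi$, and be clipped only below, at $0$. Let $\sigma_k$ and $\tau_k$ be the first times at which $Z$ equals $2W_k$ and $2W_k^+$. These are almost surely finite stopping times that depend only on $\xi$, and
$$\sigma_0<\tau_0<\sigma_1<\dots<\sigma_r<\tau_r .$$
Until one of these walks reaches its upper limit, its distance from the lower limit is $Z$. Hence $\hat c_k[\sigma_k]=-1$. Consider five events.

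(a) *$\tau_r\le T_0$.* A walk clipped at $0$ needs expected time $m(m+1)$ to reach $m$ from $0$. Take $m=2W_r^+\le6\Lambda^3E$. This bounds $\mathbb E(\tau_r-t_0)$. Applied to the drop of the noise sum below its running maximum, it also bounds $\mathbb Et_0$. So $\mathbb E\tau_r\le84\Lambda^6E^2$, and (a) fails with probability at most $84/\Lambda$.

(b) *During $[\sigma_0,\tau_r]$, $Z$ stays less than $2W_0$ below its running maximum.* At each new maximum, such a drop precedes the next maximum with probability $1/(2W_0+1)$. There are $2(r\Lambda^2+1)E$ levels to pass, so (b) fails with probability at most $2r/\Lambda$. On (b), a walk that has reached its upper limit stays at distance $\max Z-Z$ from it. Thus $\hat c_k=1$ throughout $[\tau_k,\tau_r]$.

(c) *$\sigma_k-\tau_{k-1}\ge\Lambda^3E^2$ for $1\le k\le r$.* Each of these intervals requires a displacement of at least $\Lambda^2E$. By Kolmogorov's inequality, (c) fails with probability at most $r/\Lambda$.

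(d) *$\tau_k-\sigma_k\le\Lambda E^2$ for $1\le k\le r$.* By the reflection principle, a simple random walk fails to rise by $2E$ within $m$ steps with probability at most $4E/\sqrt m$. So (d) fails with probability at most $4r/\sqrt\Lambda$.

To define the coins, restart a copy of the two reflected walks of clock $*$ from $(0,0)$ at time $\tau_{k-1}$. Let $\beta_k$ be the sign of its signal at $\sigma_k$, or $\xi'[\tau_{k-1}]$ if that signal is zero. Negating $\xi'$ from time $\tau_{k-1}$ onward negates $\beta_k$. Hence $\beta_k$ is a fair coin, independent of $\mathcal F_{\tau_{k-1}}$ and measurable with respect to $\mathcal F_{\sigma_k}$.

(e) *$\hat c_*=\beta_k$ throughout $[\sigma_k,\tau_k]$, for $1\le k\le r$.* Condition on a path of $\xi$ satisfying (c) and (d). By the opening fact, all copies of clock $*$ running from $\tau_{k-1}$ merge in expected time at most $(2W_*^+)^2\le16\Lambda^2E^2$. They have therefore merged by $\sigma_k$, except with probability $16/\Lambda$. It suffices to examine a stationary nested copy.

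Its two walks are uniform on their ranges, with point masses $\lambda$ and $\lambda^+$. Given that the narrower walk is at a limit, the wider one is at the corresponding limit with probability $\lambda^+/\lambda\ge1-1/\Lambda$. The signal is constant between visits of the narrower walk to its limits, and that walk is itself a Markov chain. Decomposing by its last visit shows that the signal at $\sigma_k$ is $\pm1$, except with probability $1/\Lambda$.

The largest displacement of the noise sum over $\Lambda E^2$ slots has mean at most $2\sqrt\Lambda E$. So the narrower walk touches a limit during $[\sigma_k,\tau_k]$ with probability at most $2\lambda(2\sqrt\Lambda E+1)\le3/\sqrt\Lambda$. Given (c) and (d), event (e) thus fails with probability at most $20r/\sqrt\Lambda$.

The intersection $\mathcal G$ of (a)–(e) satisfies
$$\mathbb P(\mathcal G^c)\le111r/\sqrt\Lambda\le\gamma_0/(4M). \tag{17}$$

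### C. Step 3: Extracting a strategy

Let the move $(y_k,\rho_k)$ be the values of those registers at time $\tau_k$, with only $y_0$ for $k=0$. This is a valid strategy against the coins $\beta_k$.

Let $\Theta$ be the sum of the following errors:

- $\max_{t\le T_0}|S-\hat S|/E$, for every walk;
- $\max_{t\le T_0}|o_\phi[t]-o_\phi[0]|$, for every check;
- the movement in (16) for every register, starting at $\min(\tau_k,T_0)$ for $y_k,\rho_k$ and at $\min(\sigma_k,T_0)$ for $z_k$.

By (15), (16) and the definition of waste, $\mathbb E\Theta\le11(r+2)N_r\eta$.

Write $o^{(7)}_{k,\pm}$, $o^{(8)}_{k,\pm}$ and $o^{(9)}_\alpha$ for the offsets at time $0$. On $\mathcal G$, use $\phi(c,x)\le b_\phi+o_\phi$ for (7) at time $\sigma_k$ and for (8) at time $\tau_k$. This gives
$$\pm(z_k[\sigma_k]-\beta_k)\le o^{(7)}_{k,\pm}+\Theta,\qquad\pm(\rho_k-z_k[\tau_k])\le o^{(8)}_{k,\pm}+\Theta .$$
The owners of $z_k$ have constant reflected signals on $[\sigma_k,\tau_k]$, so
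$$\pm(\rho_k-\beta_k)\le o^{(7)}_{k,\pm}+o^{(8)}_{k,\pm}+3\Theta .$$
The owners of $y_k,\rho_k$ have constant reflected signals on $[\tau_k,\tau_r]$. Using (9) at time $\tau_r$ therefore gives
$$a_\alpha\cdot(y,\rho)\le b_\alpha+o^{(9)}_\alpha+4M\Theta .$$

Thus there is a vector $o$, a fixed linear function of the initial offsets, such that the violation $U$ of (6) with right sides shifted by $o$ is at most $4M\Theta$ on $\mathcal G$. As the moves and coins range over their cube, $U$ varies by at most $2M$. With (17), this yields
$$\Phi(o)\le\mathbb EU\le\frac{\mathbb E[U\mathbf 1_{\mathcal G}]}{\mathbb P(\mathcal G)}+2M\,\mathbb P(\mathcal G^c)\le88M(r+2)N_r\eta+\frac{\gamma_0}2 .$$

Negating the state and both noises gives another process of the relaxed system, with the same waste and opposite offsets. The same bound therefore holds for $\Phi(-o)$, and by convexity for $\Phi(0)$. Since $\Phi(0)\ge\gamma_0$, we get $\eta\ge\eta_0$.

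If $\varepsilon\ge1$ there is nothing more to prove. Otherwise $1/E\le\eta_0/2$ gives $5\sqrt{\Lambda^3\varepsilon}\ge\eta_0/2$, that is, $\varepsilon\ge\varepsilon_0$. □

## Appendix F: Proof of Theorem 1

We reduce from the truth of quantified Boolean formulas, which is PSPACE-complete [14].

### A. Step 1: Removing the look-ahead

Let $\psi$ be false, $H=\lfloor E^\kappa\rfloor$ and $A=\lceil E^{(2+\kappa)/4}\rceil$. Consider any policy with look-ahead $H$, any initial levels, and any fixed values of the first $H$ inputs.

Let $N[t]$ be $\xi[t]+\dots+\xi[t+H-1]$, clipped to $[-A,A]$. Add $N[t]$ to every walk driven by $\xi$, and do the same with $\xi'$ for clock $*$. The result is a process of the relaxed system with noise $(\xi[t+H],\xi'[t+H])$. Its filtration at time $t$ is generated by the policy's randomness and the inputs before $t+H$.

The signals, registers and offsets are unchanged. The pushes in slot $t$ are unchanged unless clipping occurs at $t$ or $t+1$, in which case each changes by at most $2$. So $F$ changes by at most $2\mu$. For $t\ge H$, Hoeffding's inequality bounds the probability of a change by $8e^{-A^2/(2H)}$.

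Write $f_0$ for $f_A$ at $A=0$, and note that $f_0-f_A\le\mu A/E^2$. By (13) and Lemma 6, the original policy satisfies
$$\frac1T\,\mathbb E\sum_{t<T}F[t]\ge f_0+\frac{\varepsilon_0}{\Lambda^7E}-\frac{\mu A}{E^2}-16\mu e^{-A^2/(2H)}-\frac{6\mu\Lambda^3E^2}T .$$
Put $\zeta=\varepsilon_0/(2\Lambda^7)$. We have $A/E\le2E^{-(2-\kappa)/4}$ and $A^2/H\ge E^{(2-\kappa)/2}$. Hence, for all $E$ above a polynomial in $|\psi|$ depending on $\kappa$,
$$\frac1T\,\mathbb E\sum_{t<T}F[t]\ge f_0+\frac\zeta E-\frac{6\mu\Lambda^3E^2}T. \tag{18}$$

### B. Step 2: The generation cost

Let $F_{\max}\ge1$ be a polynomial bound on $F$, and take $G_0=\lceil\mu F_{\max}/\zeta\rceil$ in Lemma 2. The resulting instance has polynomial size $n$ and does not depend on $E$. Its dispatch cost is
$$C=C_0+p'F+qF^2,\qquad C_0=pG_0+qG_0^2,\quad p'=p+2qG_0>0 .$$
Put $D=p'\zeta/(2E)$ and $f^*=C_0+p'f_0+D$.

If $\psi$ is true, Lemma 5 and (13) give a policy under which $F$ has time average $f_0\le\mu/E$. The time average of $qF^2$ is then at most $qF_{\max}\mu/E\le D$. Initial levels do not matter, by Appendix A, so $f_{\min}\le f^*$.

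If $\psi$ is false, (18) shows that the expected average cost over $T$ slots is at least
$$f^*+D-6p'\mu\Lambda^3E^2/T. \tag{19}$$
In particular, $f_{\min}\ge f^*+D$.

### C. Step 3: Conclusion

Choose a polynomially large $E$ for which (18) holds and $P(n)/E^{1+\delta}\le D/8$. An estimate of $f_{\min}$ with this accuracy decides $\psi$. This proves (i).

For (ii), let $P$ be the polynomial in (5). Choose a polynomially large $T$ for which (19) is at least $f^*+3D/4$. A certificate consists of a controller of size at most $P(nE)$ and a *configuration*: its memory, valid storage levels, and the first $H$ inputs. The verifier estimates the expected average cost over $T$ slots from this configuration, and accepts if the estimate is below $f^*+D/2$. Costs and $1/D$ are polynomially bounded. Polynomially many simulations therefore give accuracy $D/8$ with probability at least $2/3$.

If $\psi$ is false, (19) applies to every certificate, so the verifier rejects with probability at least $2/3$.

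If $\psi$ is true, some controller has cost at most $f^*+D/8$. Then some block of $T$ slots has expected average cost at most $f^*+D/4$. The same holds conditionally on some configuration at the start of that block, and all later inputs are independent of this configuration. This certificate is accepted with probability at least $2/3$. Thus PSPACE ⊆ MA, and the reverse inclusion is standard. □

## Appendix G: Proof of Theorem 2

### A. The network

A hub has a generator of capacity $18$ and 18 feeders. Feeder $i$ runs from the hub through a middle bus to a battery bus. All lines have limit $1$. On a tree, the angle equations impose no further constraint.

A slot is specified by a set $I$ of *open* feeders and an integer $d$ with $|d|\le18$. The hub has load $\max(d,0)$ and renewable energy $\max(-d,0)$. For each closed feeder we add a load $2$ at its middle bus, and one unit of renewable energy at its battery bus and at the hub. Both lines of a closed feeder must then carry one unit to the middle bus. The decision $Y=0$ is always feasible. Without generation, we must have
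$$Y_i\le0\quad(i\notin I),\qquad\sum_{i\in I}Y_i\le-d .$$

A *command* $(I,d)$ consists of $E$ such slots followed by $H$ idle slots $(\emptyset,0)$. Measure levels in units of $E$. Without generation, a command raises no level outside $I$ and changes the total in $I$ by at most $-d$. Conversely, any levels in $[0,1]$ that are unchanged outside $I$, and whose total in $I$ has changed by $-d$, can be reached at constant rates without generation. When $d<0$, a smaller increase is also possible, by curtailment.

### B. Programs

A *reset* is the command $(\text{all},-18)$ followed by $(\text{all},18)$. It can be executed without generation from any levels, and doing so leaves all batteries empty.

Group the batteries into nine pairs. After a reset, each pair receives one unit through the command $(\text{pair},-1)$. A pair with levels $(x,1-x)$ is a *register* with value $x$. The command $(\text{pair},0)$ allows it to be rewritten.

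For disjoint sets $J^+,J^-$ of registers, the inequality $\sum_{J^+}x_j-\sum_{J^-}x_j\ge a$ is equivalent to
$$\sum_{J^+}x_j+\sum_{J^-}(1-x_j)\ge a+|J^-| .$$
Its *audit* is the command that opens the batteries on the left, with $d=a+|J^-|$. All audits below have $0\le d\le18$. An audit can be executed without generation exactly when its inequality holds.

An *instruction* rewrites one or two registers and specifies some such inequalities. The initial filling also counts as an instruction. After each instruction, the chain chooses uniformly among the possible next instructions, the audits of the specified inequalities, and the nine audits $(\text{pair},1)$. After any audit it returns to an idle start state. That state has a self-loop and leads to a reset.

A finite program thus defines a finite, irreducible, aperiodic chain, which we begin in the start state. To make the input identify the state, number the states and add $19k$ to both the load and the renewable energy of the hub in state $k$. This preserves the properties above.

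Suppose a policy uses no generation along a run or on any audit branching from it. When it completes the writing in an instruction, its forecast contains only idle slots, and levels cannot rise during those slots. So its levels must already satisfy all the audits. Every pair then holds exactly one unit, the registers not rewritten are unchanged, and the specified inequalities hold. Conversely, a policy that keeps one unit in each pair and always meets the specified inequalities needs no generation.

### C. Arithmetic

Equations with coefficients $0,\pm1$ force a register to be $0$, $1$, a copy of another, or the sum of two others. Rewriting two scratch registers subject to $x'=x''$ and $x'+x''=x$, and then copying back, halves $x$.

Encode words over $\{1,\dots,B\}$ injectively as integers in bijective base $B$. For a pair of words with values $(U,V)$, six registers hold
$$(x_1,\dots,x_6)=s\,(1,U,V,U^2,V^2,2UV),\qquad s>0 .$$
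A seventh holds a number $b$, and two are scratch registers. Initially $s=1$ and $U=V=b=0$.

Appending a fixed pair of words multiplies $(x_1,\dots,x_6)$ by a lower triangular matrix of nonnegative integers. To carry this out, first halve all seven registers $k$ times, where $2^k$ is at least the largest row sum. Then update $x_6,\dots,x_2$, in that order, by repeated additions that alternate between the scratch registers. All values stay in $[0,1]$, and $b/s$ is preserved. The quantity
$$x_4+x_5-x_6=s(U-V)^2$$
is zero if the two words are equal, and at least $s$ otherwise.

### D. Proof of (i)

Post's correspondence problem asks whether some nonempty sequence from a given finite list of word pairs has equal concatenations. It is undecidable [20]. Let the program repeatedly append a random pair from the list and then specify $x_4+x_5-x_6\ge x_1$.

If there is no solution, following the program uses no generation.

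If there is a solution, let $T_1$ be the number of slots from the start of a reset to the end of the corresponding failing audit. By Parts B and C, no policy avoids generation on all paths of that length, whatever the initial levels. The least expected generation over these slots, with free initial levels, is the value of a linear program with a compact feasible set. It is therefore positive. Resets have positive long-run frequency, and each slot lies in at most $T_1$ windows that begin with a reset. Hence $f(\pi)$ is bounded away from zero over all policies with look-ahead $H$.

### E. Proof of (ii)

There are disjoint recursively enumerable sets $A_0,A_1$ of positive integers such that no decidable set contains $A_0$ and avoids $A_1$ [21]. The standard reduction from Turing machines to the modified correspondence problem [20] gives finite lists $\mathcal T_0,\mathcal T_1$ with the following property: $e\in A_j$ exactly when $(\#,\ \#q_01^e\#)$ can be extended to a pair of equal words by appending pairs from $\mathcal T_j$.

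The program first builds this initial pair, using a random loop that gives every $e\ge1$ positive probability. It then rewrites $b$, specifying only $b\le x_1$. Next it chooses $j\in\{0,1\}$ at random and repeatedly appends random pairs from $\mathcal T_j$. After each pair it specifies
$$x_4+x_5-x_6\ge b\quad\text{if }j=0,\qquad x_4+x_5-x_6\ge x_1-b\quad\text{if }j=1 .$$

The policy that writes $b=0$ when $e\in A_0$, and $b=s$ otherwise, meets every specification. It never uses the generator.

Conversely, a policy that almost surely uses no generation must write $b=0$ when $e\in A_0$, and $b=s$ when $e\in A_1$. Given $e$, we can compute $s$ and an input history, including the forecast, that leads to this decision. If the policy were computable, we could compute its value of $b$ within $s/3$ and compare the result with $s/2$. This would give a decidable set containing $A_0$ and avoiding $A_1$, a contradiction. □
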